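\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}

\title{Infinite divisibility of private mechanisms\\
pure differential privacy from stopped Gaussian compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limit theorems in differential privacy describe the \emph{trade-off curve} of a long composition of nearly perfect mechanisms. The limit is Gaussian under moment conditions \cite{DRS} and infinitely divisible more generally \cite{PMK}. A curve sees only two datasets at a time. We ask which \emph{mechanisms}, on all datasets at once, such compositions can produce.

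We show that Gaussian steps produce all of pure differential privacy. Let $M$ be $\ve$-DP, with a connected neighbor graph and a standard Borel output space. Some adaptive composition of scalar Gaussian mechanisms, of total Gaussian privacy parameter at most $16\ve$, reports failure with probability $1/2$ and otherwise returns an \emph{exact} sample of $M$. If the dataset size is fixed or the output set is finite, finitely many steps suffice, and they can be made equal and arbitrarily small. Stopping at the first success reproduces $M$ with expected squared cost at most $512\ve^2$. Stopping is necessary: for $\ve\le1$, the least fixed budget that simulates every $N$-output $\ve$-DP mechanism to total variation error $\delta\le1/4$ is $\Theta\big(\ve\sqrt{\min\{\log N,\log(1/\delta)\}}\big)$. As an application, Gaussian noise alone solves private selection with the error of the exponential mechanism up to a constant. This answers a question of Steinke without the $\log\log$ factors of Leeman and Manurangsi.
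\end{abstract}

\section{Introduction, earlier work, and contributions}

Private data analysis is built from a few primitives and a rule for composing them. The most familiar primitive adds noise to a statistic of low sensitivity \cite{DMNS}. Others, above all the exponential mechanism \cite{MT}, look quite different: they can release arbitrarily many informative bits for a single payment of $\ve$. It is natural to ask whether such a mechanism is an indivisible object, or whether it can be assembled from many small noise additions at a comparable total cost.

\subsection{From limits of trade-off curves to limits of mechanisms}

Dong, Roth and Su \cite{DRS} measure privacy by trade-off curves, and prove that compositions of nearly perfect mechanisms approach a Gaussian curve $G_\mu$ under moment conditions. Pandey, Maleki and Kulkarni \cite{PMK} place this in Le Cam's theory of experiments and distinguish three regimes. Products of a fixed number of factors lead to infinitely divisible curves. An independent random number of factors leads to mixtures. The third regime, in which the analyst stops after looking at the outputs, is left open there. They also ask for mechanisms that realize their curves, and expect these to go beyond noise addition. Later work on adaptive budgets \cite{Regehr,Tran} studies when a given curve remains a valid guarantee.

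For a single pair of neighboring datasets, divisibility is easy. Two output laws of an $\ve$-DP mechanism are a post-processing of randomized response \cite{KOV}, hence of a Gaussian pair with $\mu=O(\ve)$, and $G_\mu=G_{\mu/\sqrt n}^{\otimes n}$. But the post-processing depends on the pair, so it cannot be run on an unknown dataset.

With one simulator for all datasets, even a single task is difficult. Steinke \cite{Steinke} asked whether Gaussian queries of total cost $\mu$ can select the best of $N$ candidates with error $O(\mu^{-1}\log N)$, as the exponential mechanism does. His noisy binary search has error $O(\mu^{-1}\log^{3/2}N)$. The best bound we know, due to Leeman and Manurangsi \cite{LM}, is $\mu^{-1}\log N\,(\log\log N)^{O(1)}$. Both results concern accuracy, and neither reproduces the output law of the exponential mechanism. A general simulation theorem is known in the \emph{local} model, where pure privacy is polynomially equivalent to statistical queries \cite{KLNRS}.

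\subsection{Contributions: which mechanisms can be divided?}

Throughout, the neighbor graph is connected and output spaces are standard Borel.

\begin{itemize}
\item \textbf{Gaussian steps generate pure privacy.} Every $\ve$-DP mechanism, erased with probability $1/2$, is exactly the output of an adaptive Gaussian composition of cost at most $16\ve$ (Theorem~\ref{thm:main}). The composition is finite for datasets of fixed size or finite output sets, and countable in general. A geometric stopping time removes the erasure (Corollary~\ref{cor:stop}).

\item \textbf{A central limit theorem for mechanisms.} On datasets of fixed size, long adaptive compositions of nearly perfect pure mechanisms and adaptive compositions of scalar Gaussian mechanisms approximate each other in total variation, uniformly over datasets. The budgets differ by a constant factor (Corollary~\ref{cor:clt}).

\item \textbf{Selection from Gaussian noise.} For losses of sensitivity one, Gaussian queries of cost $\mu$ achieve expected error at most $105\mu^{-1}\log N$ (Theorem~\ref{thm:select}).

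\item \textbf{Adaptive stopping is what makes division possible.} For $\ve\le1$ and large $N$, there is an $\ve$-DP exponential mechanism whose exact simulation costs $\Omega(\ve\sqrt{\log N})$ under a fixed budget. The same holds for the median of a budget drawn independently in advance. Non-adaptive Gaussian queries pay this much even at error $1/2$ (Theorem~\ref{thm:lower}). Theorem~\ref{thm:order} gives the optimal order of a fixed budget at every error $\delta\le1/4$.
\end{itemize}

\textbf{Sources of the ideas.} We use the noisy binary search of \cite{Steinke}. Sampling through a public list of candidates is standard in channel simulation \cite{BR,LE} and has been used to compress private mechanisms \cite{BS,LCOL}. Identifying a candidate by hash bits appears in \cite{BR}, and \cite{LM} exploits gaps created by random subsampling. Our main observation is that the scores of the candidates can be given a law that does not depend on the dataset. Under this law the $j$th bit of the winner costs only $O(\ve^2j^{-2}\log(2j))$ in squared budget, and mistakes in the search can be corrected exactly. The lower bound uses a reversed mutual information, called umlaut information in \cite{Umlaut}, and a prior on column means in the style of \cite{SU}.

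\section{Gaussian procedures: Definitions and Motivations}

\subsection{Basics of pure privacy}

A dataset space is a set $\cX$ with a symmetric neighbor relation $x\sim x'$ whose graph is connected. The main example is the \emph{Hamming space} $\cZ^k$ of datasets with $k$ records, where neighbors differ in one record. The sensitivity of $q:\cX\to\R^d$ is $\sup_{x\sim x'}\|q(x)-q(x')\|_2$. Logarithms are natural unless marked, and $\Phi,\phi$ are the standard normal distribution function and density.

\begin{definition}[Pure privacy \cite{DMNS}]
A mechanism is a family $(M(x))_{x\in\cX}$ of probability measures on a standard Borel space $\cY$. It is $\ve$-DP if $M(x)\le e^\ve M(x')$ as measures whenever $x\sim x'$. A mechanism $A$ \emph{simulates $M$ with error $\delta$} if $|A(x)(B)-M(x)(B)|\le\delta$ for all $x$ and all measurable $B$.
\end{definition}

\textbf{Bounded mechanisms.} For $L\ge2$, call $M$ \emph{$L$-bounded} if $M(x)\le e^LR$ for all $x$ and some probability measure $R$. A mechanism with $N$ outputs is $\max(2,\log N)$-bounded, with $R$ uniform. An $\ve$-DP mechanism on $\cZ^k$ is $\max(2,k\ve)$-bounded, with $R=M(x_0)$ for any fixed $x_0$.

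\subsection{Composition of Gaussian steps}

\begin{definition}[Gaussian procedure]\label{def:gp}
Fix a finite or infinite sequence of numbers $\mu_t>0$. A Gaussian procedure first draws a seed, independently of the dataset $x$. At step $t$ it uses the seed and the earlier answers to choose a query $q_t:\cX\to\R$ of sensitivity at most one. It receives $q_t(x)+Z_t/\mu_t$, where $Z_t\sim N(0,1)$ is fresh noise. Its output is a function of the seed and the answers. All choices are measurable for each fixed $x$. The \emph{cost} is $\mu=(\sum_t\mu_t^2)^{1/2}$.
\end{definition}

\textbf{Intuition.} The procedure sees the data only through the Gaussian mechanism, and every query is charged at its worst-case sensitivity. By rescaling, a query of sensitivity at most $\Delta$ with noise $N(0,\tau^2)$ costs $\Delta/\tau$. By the composition theorem of \cite{DRS}, publishing the seed and all answers is $G_\mu$-DP.

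\begin{lemma}[Division into equal steps]\label{lem:divide}
For every $\eta>0$, a Gaussian procedure with $m$ steps and cost $\mu$ can be run with at most $\mu^2/\eta^2+m$ steps of cost $\eta$ each, without changing its output law.
\end{lemma}
\begin{proof}
Ask $q_t$ a total of $\lceil\mu_t^2/\eta^2\rceil$ times and average the answers. The noise variance is at most $\mu_t^{-2}$. Add Gaussian noise from the seed to make it exactly $\mu_t^{-2}$.
\end{proof}

One Gaussian step can toss a logistic coin exactly. Write $\sigma(t)=e^t/(1+e^t)$.

\begin{lemma}[Exact coins]\label{lem:coin}
\begin{enumerate}
\item If $g:\cX\to\R$ has sensitivity at most $\Delta$, one step of cost $\sqrt{\pi/2}\,\Delta$ produces a coin with success probability $\sigma(g(x))$.
\item An $\ve$-DP mechanism with $N$ outputs is simulated without error by a Gaussian procedure of squared cost $2\pi\lceil\log_2N\rceil\ve^2$.
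\end{enumerate}
\end{lemma}
\begin{proof}
(1) The function $I=\phi\circ\Phi^{-1}$ is concave, since $I'=-\Phi^{-1}$. It vanishes at $0$ and $1$, and $I(1/2)=(2\pi)^{-1/2}$. Hence $I(a)\ge\sqrt{2/\pi}\min(a,1-a)$. So $\psi=\Phi^{-1}\circ\sigma$ has derivative $\sigma(1-\sigma)/I(\sigma)\le\sqrt{\pi/2}$. The event $\psi(g(x))+Z>0$ has probability $\sigma(g(x))$.

(2) By connectedness all $M(x)$ have the same support. Put it on the leaves of a balanced binary tree and descend from the root. At a node whose children have leaf sets $B_1,B_0$, apply (1) to $g(x)=\log[M(x)(B_1)/M(x)(B_0)]$, which has sensitivity at most $2\ve$.
\end{proof}

Part (2) pays the same amount for every output bit. The next section removes the dependence on $N$.

\section{Main technical results}

Let $\bot\notin\cY$ be a failure symbol, and let $\mathbf 1_\bot$ be the point mass at $\bot$.

\begin{theorem}[Gaussian steps generate pure privacy]\label{thm:main}
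Let $\ve>0$, and let $M$ be an $\ve$-DP mechanism on a connected dataset space with standard Borel outputs. There is a Gaussian procedure with countably many steps and squared cost at most $255.1\,\ve^2<(16\ve)^2$ whose output law is
\begin{equation}\label{eq:main}
\tfrac12M(x)+\tfrac12\mathbf 1_\bot\qquad\text{for every }x\in\cX.
\end{equation}
If $M$ is $L$-bounded, at most $3L+9$ steps suffice. In that case, for every $n\ge300(3L+9)$, the law \eqref{eq:main} is also produced by $n$ steps of cost $16\ve/\sqrt n$ each.
\end{theorem}

The proof is a binary search in which the noise grows almost linearly with the depth. Put
\begin{equation}
z_j=\sqrt{2+4\log j},\qquad \tau_j=\frac{j}{3z_j}\qquad(j\ge1).
\end{equation}

\begin{lemma}[A summable noise schedule]\label{lem:schedule}
We have $\sum_j4/\tau_j^2<253.5$. Suppose that, for $j$ in a finite or infinite range, $D_j\ge0$ is a random variable with
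\begin{equation}\label{eq:gap}
\PP(D_j\le t)\le\tfrac{128}{127}\,2^{-j}(e^t-1)\qquad\text{for all }t\ge0,
\end{equation}
and $Z_j'\sim N(0,1)$ is independent of $D_j$. Then $\sum_j\PP\big(\tau_jZ_j'\ge\min(D_j,j/3)\big)<0.409$.
\end{lemma}
\begin{proof}
The first sum equals $36\big(2\sum j^{-2}+4\sum j^{-2}\log j\big)$, and the two series are below $1.645$ and $0.9376$.

The $j$th event requires either $Z_j'\ge z_j$ or $D_j\le\tau_jZ_j'<j/3$. The first alternative has probability at most $\phi(z_j)/z_j=e^{-1}j^{-2}/(z_j\sqrt{2\pi})$. For the second, convexity gives $e^t-1\le(3t/j)(e^{j/3}-1)$ on $[0,j/3]$. Use this in \eqref{eq:gap} with $t=\tau_jZ_j'$, and recall that $\E(Z_j')_+=(2\pi)^{-1/2}$. With $r=e^{1/3}/2$, the $j$th event has probability at most
\begin{equation}
\frac{e^{-1}j^{-2}+\frac{128}{127}(r^j-2^{-j})}{z_j\sqrt{2\pi}}.
\end{equation}
For $j=1$ the numerator is below $0.568$ and the denominator exceeds $3.54$. For $j\ge2$ the numerators sum to less than $1.358$, and each denominator exceeds $5.47$. Finally, $0.568/3.54+1.358/5.47<0.409$.
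\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps 1 to 5 treat an $L$-bounded mechanism. Step 6 treats the general case. By Lemma~\ref{lem:density} in the appendix, we may assume that $M(x)$ has a density $p_x$ with respect to $R$ such that, for \emph{every} $y$, we have $0<p_x(y)\le e^L$ and $x\mapsto\log p_x(y)$ has sensitivity at most $\ve$.

\textbf{Step 1: scores whose law ignores the dataset.} Let $m=\lceil3L\rceil+7$. The seed contains independent pairs $(Y_i,U_i)\sim R\otimes\mathrm{Unif}(0,1)$, one for each label $i\in\{0,1\}^m$. Define
\begin{equation}
S_i(x)=\Big(\log\frac{p_x(Y_i)}{U_i}-L\Big)_+.
\end{equation}
For each seed, $S_i$ has sensitivity at most $\ve$. Fix $x$. Since $p_x\le e^L$, for $t\ge0$ and measurable $B$,
\begin{equation}\label{eq:factor}
\PP\big(S_i(x)>t,\ Y_i\in B\big)=\int_Be^{-L-t}p_x\,dR=e^{-L-t}M(x)(B).
\end{equation}
Thus the scores are distributed as $(E_i-L)_+$ for independent standard exponentials $E_i$, whatever $x$ is. Moreover, given all the scores, $Y_i$ has law
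\begin{equation}\label{eq:marks}
M(x)\quad\text{if }S_i(x)>0,\qquad\qquad\frac{R-e^{-L}M(x)}{1-e^{-L}}\quad\text{if }S_i(x)=0.
\end{equation}

\textbf{Step 2: the search.} Start from the empty word $w$. At level $j=1,\dots,m$, obtain
\begin{equation}\label{eq:query}
\max_{i\text{ begins with }w1}S_i(x)\;-\max_{i\text{ begins with }w0}S_i(x)\;+\;\tau_jZ_j.
\end{equation}
Append $1$ to $w$ if this answer is positive, and $0$ otherwise. Call the final word $I$. The query has sensitivity at most $2\ve$, so level $j$ costs $2\ve/\tau_j$. By Lemma~\ref{lem:schedule} the search has squared cost below $253.5\,\ve^2$.

\textbf{Step 3: the search usually finds the winner.} We bound $\gamma=\PP(S_I(x)=0)$. By Step 1 this number depends only on $L$, and we may compute it with $S_i=(E_i-L)_+$.

Let $W$ be the label of the largest $E_i$. Let $B_j$ be the set of $2^{m-j}$ labels that first differ from $W$ at bit $j$, and put $D_j=E_W-\max_{i\in B_j}E_i$. The variables $v_i=e^{-E_i}$ are uniform. Their minimum $v_W$ is $\mathrm{Beta}(1,2^m)$ and independent of $W$. Given $W$ and $v_W$, the others are uniform on $(v_W,1)$. So for $i\ne W$,
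\begin{equation}
\PP(E_W-E_i\le t\mid W)\le(e^t-1)\,\E\frac{v_W}{1-v_W}=\frac{e^t-1}{2^m-1}.
\end{equation}
A union bound over $B_j$ gives \eqref{eq:gap}, because $m\ge7$. Next, since $\log2>2/3$,
\begin{equation}
\PP(E_W\le L+m/3)\le\exp(-2^me^{-L-m/3})\le\exp(-e^{7/3})<0.001.
\end{equation}
Suppose that $E_W>L+m/3$ and that the first $j-1$ bits of $I$ agree with $W$. In \eqref{eq:query}, the side containing $W$ then leads by $\min(D_j,E_W-L)\ge\min(D_j,j/3)$. A mistake at level $j$ therefore requires $\tau_jZ_j'\ge\min(D_j,j/3)$, where $Z_j'=\pm Z_j$ and the sign is determined by $W$. This $Z_j'$ is standard normal and independent of all the $E_i$. Lemma~\ref{lem:schedule} yields $\gamma<0.41$. Also $\gamma>0$, since all scores can vanish.

\textbf{Step 4: the exact law of the selected candidate.} The label $I$ is a function of the scores and of the noise, and the noise is independent of the seed. Conditioning on scores and noise and using \eqref{eq:marks},
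\begin{equation}\label{eq:mixture}
\mathrm{Law}(Y_I)=(1-\gamma)M(x)+\gamma\,\frac{R-e^{-L}M(x)}{1-e^{-L}}=(1-\beta)M(x)+\beta R,\qquad\beta=\frac{\gamma}{1-e^{-L}}.
\end{equation}
The number $\beta$ depends only on $L$, so the procedure may use it. Since $L\ge2$, we have $0<\beta<0.41/(1-e^{-2})<1/2$.

\textbf{Step 5: one more query removes $R$.} Accept $Y_I$ with probability
\begin{equation}
\frac{(1-\beta)p_x(Y_I)}{(1-\beta)p_x(Y_I)+\beta}=\sigma\Big(\log p_x(Y_I)+\log\frac{1-\beta}{\beta}\Big).
\end{equation}
By Lemma~\ref{lem:coin} this takes one step of squared cost $\pi\ve^2/2$. By \eqref{eq:mixture}, $Y_I$ has $R$-density $(1-\beta)p_x+\beta$. Hence the probability of accepting a point of $B$ is $(1-\beta)M(x)(B)$. Output an accepted point with probability $1/(2(1-\beta))$, using a coin from the seed, and output $\bot$ in all other cases.

This gives \eqref{eq:main} with $m+1\le3L+9$ steps and squared cost below $(253.5+\pi/2)\ve^2<255.1\,\ve^2$. With $\eta=16\ve/\sqrt n$, Lemma~\ref{lem:divide} needs at most $255.1\,n/256+n/300<n$ steps. The remaining steps are ignored.

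\textbf{Step 6: mechanisms that are not bounded.} Take $R=M(x_0)$ in Lemma~\ref{lem:density}. The seed now contains the points $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process. Each point carries an independent mark $Y_i\sim R$ and an independent uniform label in $\{0,1\}^{\mathbb N}$. Put $S_i(x)=\log(p_x(Y_i)/\Gamma_i)$, as in the Poisson representation of \cite{LE}.

Run \eqref{eq:query} for all $j\ge1$, taking maxima over the points whose labels have the given prefix. Almost surely $\Gamma_i\to\infty$, the labels are distinct, and every finite word begins some label. Since each $\log p_x$ is bounded, the maxima then exist for all $x$ at once. On the remaining null set of seeds use constant queries. The squared cost is below $253.5\,\ve^2$.

Fix $x$. The map $(s,y)\mapsto(s/p_x(y),y)$ sends $\mathrm{Leb}\otimes R$ to $\mathrm{Leb}\otimes M(x)$. So the points $e^{-S_i(x)}$ form a unit-rate Poisson process with independent uniform labels and independent marks of law $M(x)$. Let $v$ be its first point, and define $D_j$ as in Step 3. The later points whose labels first differ from the winner's at bit $j$ arrive at rate $2^{-j}$. Hence $\PP(D_j\le t)\le2^{-j}(e^t-1)\E v=2^{-j}(e^t-1)$. By Lemma~\ref{lem:schedule}, the search spells out the winner's label with probability above $1/2$.

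Say that the search succeeds if its infinite word is the label of \emph{some} point. The procedure can check this from the seed and the answers. Success, and the rank of the point found, are determined by the ordered scores, their labels and the noise. Thus the success probability $a>1/2$ does not depend on $x$, and given success the mark has law $M(x)$. On success output the mark with probability $1/(2a)$, and in all other cases output $\bot$.
\end{proof}

\textbf{Why the cost is bounded.} The winner's rivals at level $j$ are a $2^{-j}$ fraction of the candidates. Because scores have exponential tails, the best of these rivals trails by about $j\log2$. That lead survives noise of size nearly $j$, and $\sum j^{-2}\log j$ converges. The exponential variables are public and provide no privacy to the transcript. Their role is to create these gaps and the factorization \eqref{eq:factor}.

\subsection{Consequences for stopped and for long compositions}

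\begin{corollary}[Exact simulation by stopping]\label{cor:stop}
Under the assumptions of Theorem~\ref{thm:main}, repeat its procedure independently until the output is not $\bot$, and let $J$ be the number of attempts. On every dataset $x$, the output has law $M(x)$ and is independent of $J$, and $\PP(J=j)=2^{-j}$. The squared cost is at most $256\ve^2J$, whose mean is $512\ve^2$.
\end{corollary}
\begin{proof}
By \eqref{eq:main}, $\PP(J=j,\ \text{output}\in B)=2^{-j}M(x)(B)$.
\end{proof}

In a long composition the random costs average out, and a fixed budget becomes enough.

\begin{corollary}[A central limit theorem for mechanisms]\label{cor:clt}
Let $\cX=\cZ^k$.
\begin{enumerate}
\item Let $M=(M_1,\dots,M_n)$ be an adaptive composition in which $M_i$ is $\ve_i$-DP for every value of the earlier outputs. Suppose $\sum_i\ve_i^2\le\mu^2$ and $0<\ve_i\le\eta$. Then a finite Gaussian procedure of cost at most $32\mu$ simulates $M$ with error $\exp(-\mu^2/(2\eta^2))$.
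\item Conversely, let $\eta,\delta>0$. Every finite Gaussian procedure of cost $\mu$ is simulated with error $\delta$ by a post-processing of such a composition, with $\sum_i\ve_i^2=2\mu^2$ and all $\ve_i\le\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Simulate $M_1,\dots,M_n$ in turn by Corollary~\ref{cor:stop}. The construction is measurable in the earlier outputs, because the densities in Lemma~\ref{lem:density} are. The bound $L=\max(2,k\ve_i)$ does not depend on those outputs. So by Lemma~\ref{lem:divide}, for small enough $s>0$, every attempt at $M_i$ takes at most $256\ve_i^2/s^2$ steps of cost $s$. Allow $\lfloor(32\mu)^2/s^2\rfloor$ such steps in total.

The numbers of attempts $J_i$ are independent and geometric, and the simulation finishes unless $\sum_i\ve_i^2J_i>4\mu^2$. We have $\E(3/2)^{J_i}=3$, so Jensen's inequality gives $\E(3/2)^{wJ_i}\le3^w$ for $w=\ve_i^2/\eta^2\le1$. By Markov's inequality the failure probability is at most $(3\cdot(2/3)^4)^{\mu^2/\eta^2}\le e^{-\mu^2/(2\eta^2)}$.

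(2) Replace step $t$ by the average of $r$ Laplace mechanisms on $q_t$, each with privacy parameter $\mu_t\sqrt{2/r}$. The averaged noise has variance $\mu_t^{-2}$. By the local central limit theorem it converges in total variation to $N(0,\mu_t^{-2})$ as $r\to\infty$. The noise does not depend on the query or the data, so coupling the finitely many steps proves the claim.
\end{proof}

\section{How to select privately with Gaussian noise alone}

In private selection we are given losses $c_1,\dots,c_N:\cX\to\R$ of sensitivity at most one, and we seek an index of small loss. The exponential mechanism \cite{MT} picks $y$ with probability proportional to $e^{-\ve c_y(x)/2}$ and is $\ve$-DP. Its expected excess loss is at most $2\ve^{-1}\log N$. Indeed, $\ve(c_y-\min_ic_i)/2$ is at most $-\log$ of the probability of $y$, and the entropy is at most $\log N$.

\begin{theorem}[Selection]\label{thm:select}
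For $N\ge2$ losses of sensitivity at most one and any $\mu>0$, there is a finite Gaussian procedure of cost at most $\mu$, with equal noise in all steps, whose output $Y$ satisfies
\begin{equation}
\E\,c_Y(x)-\min_yc_y(x)\le\frac{105\log N}{\mu}\qquad\text{for every }x.
\end{equation}
\end{theorem}
\begin{proof}
Let $\ve=\mu/21$ and $b=\lceil\log_2N\rceil$. For $j=1,\dots,b$, independently apply Theorem~\ref{thm:main} to the exponential mechanism with parameter $\ve/j$, and return the first output that is not $\bot$. If there is none, use Lemma~\ref{lem:coin}(2) to sample the exponential mechanism with parameter $\ve/\sqrt b$.

The squared cost is at most $(256\pi^2/6+2\pi)\ve^2<428\ve^2<\mu^2$. The slack lets us equalize the noise by Lemma~\ref{lem:divide}. The expected excess loss is at most
\[
\frac{2\log N}{\ve}\Big(\sum_{j\ge1}j2^{-j}+2^{-b}\sqrt b\Big)\le\frac{5\log N}{\ve}.\qedhere
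\]
\end{proof}

With $\rho=\mu^2/2$ this is the bound $O(\rho^{-1/2}\log N)$ asked for in \cite{Steinke}.

\begin{remark}[Implementation]
An attempt draws $2^m=O(e^{2.08L})$ candidates. This is polynomial in $N$ for selection, but exponential in $k\ve$ for a general mechanism on $\cZ^k$. The queries are general statistics of low sensitivity, and need not be counting queries. We make no claim of computational efficiency for Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}[Purity cannot simply be dropped]
With $k=O(\ve^{-1}\log(1/\delta))$ records, an $(\ve,\delta)$-DP stable histogram recovers $z$ from the dataset $(z,\dots,z)$ with high probability, however large $\cZ$ is. A Gaussian procedure has $\KL$ divergence at most $k^2\mu^2/2$ between any two datasets. By Fano's inequality it needs $\mu=\Omega(\sqrt{\log|\cZ|}/k)$ to do this with constant probability; compare \cite{BunSteinke}.
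\end{remark}

\section{Divisibility under a budget fixed in advance}

We now show that the erasure in Theorem~\ref{thm:main} and the stopping in Corollary~\ref{cor:stop} cannot be removed. The lower bound holds for a wider class than Definition~\ref{def:gp}.

\begin{definition}[Budgeted procedure]\label{def:budget}
Fix $\ve>0$. A budgeted procedure draws a seed and takes at most countably many steps. At step $t$ it chooses, from the seed and the earlier answers, a number $\eta_t\ge0$ and one of the following:
\begin{itemize}
\item a Gaussian mechanism $N(F(x),I_d)$ in any dimension $d$, where $F$ has sensitivity at most $\eta_t$;
\item an arbitrary $\eta_t$-DP mechanism, provided that $\eta_t\le\ve/128$.
\end{itemize}
Its output is a function of the seed and the answers. It has budget $\mu$ if $\sum_t\eta_t^2\le\mu^2$ along every history.
\end{definition}

\begin{theorem}[An exponential mechanism that resists division]\label{thm:lower}
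There are absolute constants $c,N_0>0$ with the following property. For $0<\ve\le1$ and $N\ge N_0$, there is an $\ve$-DP mechanism $M$ with $N$ outputs on a finite dataset space such that:
\begin{enumerate}
\item \textbf{Fixed budget.} Every budgeted procedure that simulates $M$ with error $\delta$ has
\[
\mu^2\ge2^{-15}\ve^2\log\frac1{4(\delta+1/N)}.
\]
\item \textbf{Independent random budget.} If the budget is a function of the seed and the simulation is exact, every median of $\mu^2$ is at least $2^{-15}\ve^2\log(N/8)$.
\item \textbf{No adaptivity.} If all steps are Gaussian and chosen from the seed alone, simulation with error $1/2$ needs a budget with $\mu^2\ge c\,\ve^2\log N$.
\end{enumerate}
If $\ve\log N\le4$, the dataset space can be taken to be a Hamming space.
\end{theorem}

Say that a prior $\nu$ on a finite dataset space has \emph{Poincar\'e constant $K$} if there are random datasets $X,X'$, each of law $\nu$ and always equal or neighboring, such that
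\begin{equation}\label{eq:poincare}
\Var_\nu g\le K\,\E\big(g(X)-g(X')\big)^2\qquad\text{for all }g:\cX\to\R.
\end{equation}

\begin{lemma}[A common reference law]\label{lem:reference}
Let $\nu$ have Poincar\'e constant $K=2^{14}/\ve^2$. If $A(x)$ is the output law of a procedure with budget $\mu$, then there is a law $Q$ with $\E_\nu\KL(Q\,\|\,A(X))\le K\mu^2$.
\end{lemma}
\begin{proof}
We first treat one step, with output laws $P_x$ and parameter $\eta$. For a Gaussian step take $Q=N(\E_\nu F,I_d)$. Applying \eqref{eq:poincare} to each coordinate,
\begin{equation}\label{eq:gaussstep}
\E_\nu\KL(Q\|P_X)=\E_\nu\KL(P_X\|Q)=\tfrac12\E_\nu\|F-\E_\nu F\|_2^2\le K\eta^2/2.
\end{equation}

For a pure step we have $K\eta^2\le1$, and we use the iteration of Aida and Stroock \cite{AS}. Let $g$ have sensitivity at most $\eta$. If $|a-b|\le\eta$ then $(e^{a/2}-e^{b/2})^2\le\eta^2(e^a+e^b)/8$. So \eqref{eq:poincare} applied to $e^{g/2}$ gives
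\[
\E_\nu e^g\le(1-K\eta^2/4)^{-1}\big(\E_\nu e^{g/2}\big)^2.
\]
Apply this to $g,g/2,g/4,\dots$, and use $-\log(1-a)\le4a/3$ for $0\le a\le1/4$. Since $2^j\log\E_\nu e^{g/2^j}\to\E_\nu g$,
\begin{equation}\label{eq:expmoment}
\log\E_\nu e^g\le\E_\nu g+\frac43\sum_{j\ge0}2^j\frac{K\eta^2}{4^{j+1}}\le\E_\nu g+K\eta^2.
\end{equation}
Take densities $p_x$ of $P_x$ from Lemma~\ref{lem:density}. Let $Q$ have density $C^{-1}\exp(\E_\nu\log p_X(y))$, where $C$ normalizes. Then $\E_\nu\KL(Q\|P_X)=-\log C$. By \eqref{eq:expmoment} with $g(x)=\log p_x(y)$, we have $C\ge e^{-K\eta^2}\int\E_\nu p_X\,dR=e^{-K\eta^2}$. Thus $\E_\nu\KL(Q\|P_X)\le K\eta^2$ for both kinds of step.

Now define a law $Q$ on transcripts. Draw the seed as the procedure does, and answer each step $t$ from the reference law $Q_t$ just constructed for it. Write $P_x$ for the true transcript law and $P_{x,t}$ for the true law of step $t$. In the chain rule for $\KL(Q\|P_x)$, the history is drawn from $Q$, which does not depend on $x$. Therefore
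\[
\E_\nu\KL(Q\|P_X)=\E_Q\sum_t\E_\nu\KL(Q_t\|P_{X,t})\le\E_Q\sum_tK\eta_t^2\le K\mu^2.
\]
Passing from the transcript to the output can only decrease the divergence.
\end{proof}

\textbf{Intuition.} The usual mutual information averages each step over a posterior, whose Poincar\'e constant can grow quickly. Theorem~\ref{thm:main} relies on such growth. The reversed divergence averages every step over the original prior, so adaptivity cannot speed it up.

\begin{lemma}[A hard prior]\label{lem:prior}
Let $0<\ve\le1$ and $\ell=\log N\ge2$. There are a finite dataset space, a prior $\nu$ with Poincar\'e constant $2^{14}/\ve^2$, and statistics $u_1,\dots,u_N$ of sensitivity at most $\ve/16$, independent under $\nu$, such that
\begin{equation}\label{eq:tails}
\nu(u_i\ge\ell/4)\le3N^{-1/8},\qquad\nu(u_i\ge\ell/2)\ge\tfrac14N^{-1/2}.
\end{equation}
If $\ve\ell\le4$, the space can be taken to be a Hamming space.
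\end{lemma}

The proof is in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the objects of Lemma~\ref{lem:prior}, and let $M(x)$ choose $i$ with probability proportional to $e^{8u_i(x)}$. This mechanism is $\ve$-DP. Put $K=2^{14}/\ve^2$ and
\[
H(x)=\{i:u_i(x)\ge\ell/4\},\qquad\cX_0=\{x:\max_iu_i(x)\ge\ell/2\}.
\]
For $x\in\cX_0$ we have $M(x)(H(x)^c)\le Ne^{-2\ell}=1/N$. By \eqref{eq:tails}, $\nu(\cX_0)\ge1-e^{-\sqrt N/4}$, and $\E_\nu Q(H(X))\le3N^{-1/8}$ for every fixed law $Q$. We also use the following consequence of data processing:
\begin{equation}\label{eq:binary}
\KL(P\|P')\ge P(B)\log\frac1{P'(B)}-\log2\qquad\text{for every event }B.
\end{equation}

Suppose that a procedure with budget $\mu$ satisfies $A(x)(H(x)^c)\le b\le1$ for all $x\in\cX_0$. Take $Q$ from Lemma~\ref{lem:reference}. If $N_0$ is large, then $\E_\nu[\mathbf 1\{X\in\cX_0\}Q(H(X)^c)]\ge1/2$. Apply \eqref{eq:binary} with $B=H(x)^c$ for each $x\in\cX_0$, and average. This gives
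\begin{equation}\label{eq:key}
K\mu^2\ge\tfrac12\log\frac1b-\log2=\tfrac12\log\frac1{4b}.
\end{equation}

For (1), take $b=\delta+1/N$; the claim is trivial if this exceeds one.

For (2), condition the seed on the event that the budget is at most the given median. This event has probability at least $1/2$. The resulting procedure has a fixed budget and satisfies $A(x)\le2M(x)$. Take $b=2/N$ in \eqref{eq:key}.

For (3), the steps are independent given the seed. Summing the second divergence in \eqref{eq:gaussstep} over the steps gives a law $Q$ with $\E_\nu\KL(A(X)\|Q)\le K\mu^2/2$. The left side is the divergence of the joint law of the dataset $X$ and the output $Y$ from $\nu\otimes Q$. The event $Y\in H(X)$ has probability at least $\nu(\cX_0)(1/2-1/N)\ge1/3$ under the joint law, and at most $3N^{-1/8}$ under $\nu\otimes Q$. By \eqref{eq:binary}, $K\mu^2/2\ge\frac13\log(N^{1/8}/3)-\log2$. This proves (3) for large $N_0$.
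\end{proof}

\begin{remark}[The geometric tail has the right order]
Consider any exact simulation of this $M$ by steps as in Definition~\ref{def:budget}, with no bound on the total cost. Halt it just before $\sum\eta_t^2$ would exceed $v$, and apply part (1). This shows that
\[
\max_x\PP_x\Big(\sum_t\eta_t^2>v\Big)\ge\tfrac14e^{-2^{15}v/\ve^2}-\frac1N.
\]
So, uniformly in $N$, the tail in Corollary~\ref{cor:stop} can be improved only in its constants.
\end{remark}

Let $\mu^*(\ve,\delta,N)$ be the infimum of those $\mu$ such that every $\ve$-DP mechanism with at most $N$ outputs, on any connected dataset space, is simulated with error $\delta$ by a Gaussian procedure of cost at most $\mu$.

\begin{theorem}[The price of a fixed budget]\label{thm:order}
Let $0<\ve\le1$, $0\le\delta\le1/4$ and $N\ge2$, and put $\lambda=\min\{\log N,\log(1/\delta)\}$. There are absolute constants $c_1,c_2>0$ such that
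\begin{equation}
c_1\,\ve\sqrt\lambda\le\mu^*(\ve,\delta,N)\le c_2\,\ve\sqrt\lambda.
\end{equation}
If $\ve\lambda\le1$, the lower bound already holds on Hamming spaces.
\end{theorem}
\begin{proof}
For the upper bound use either Lemma~\ref{lem:coin}(2), or $\lceil\log_2(1/\delta)\rceil$ attempts from Theorem~\ref{thm:main}.

For the lower bound, suppose first that $e^\lambda\ge\max(N_0,64)$. Apply Theorem~\ref{thm:lower}(1) with $N'=\lceil e^\lambda\rceil\le N$ outputs. Since $\delta+1/N'\le2e^{-\lambda}$, we get $\mu^2\ge2^{-15}\ve^2(\lambda-\log8)\ge2^{-16}\ve^2\lambda$. If $\ve\lambda\le1$, then $\ve\log N'\le2$ and the space can be a Hamming space.

Otherwise $\lambda$ is bounded by an absolute constant. On $\{0,1\}^k$ with $k=\lceil4/\ve\rceil$, consider the $\ve$-DP coin with success probability $\sigma(\ve(\sum_jx_j-k/2))$. Its laws on the two constant datasets are at total variation distance at least $\tanh1>3/4$. The simulator's laws are therefore at distance at least $1/4$, while their $\KL$ divergence is at most $k^2\mu^2/2$. Pinsker's inequality gives $\mu\ge1/(2k)\ge\ve/10$.
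\end{proof}

\section{Conclusion and open directions}

At the level of mechanisms, the regimes of \cite{PMK} have very different power. With a budget that is fixed or drawn independently, nearly perfect Gaussian or pure steps cannot reproduce every exponential mechanism at a constant-factor cost. With adaptive stopping, scalar Gaussian steps reproduce every pure mechanism, and the expected squared cost is $O(\ve^2)$.

Three questions remain. First, we have not determined the best constant in Theorem~\ref{thm:main}. Second, on Hamming spaces our lower bound is tight only for $\ve\lambda=O(1)$, and we do not know whether a fixed budget does better there when $\ve$ is larger. Third, the theorem supplies only the Gaussian part of a L\'evy--Khintchine theory for mechanisms. It is open to us which mechanisms are generated once rare jumps of Poisson type are added.

\appendix
\section{Supplementary proofs}

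The first lemma chooses densities that satisfy the privacy constraint at every output, even when $\cX$ is uncountable.

\begin{lemma}\label{lem:density}
Let $M$ be $\ve$-DP on a connected dataset space, with $M(x)\ll R$ for all $x$. After restricting $\cY$ to a set that carries every $M(x)$, and conditioning $R$ on that set, there are densities $p_x:\cY\to(0,\infty)$ such that $x\mapsto\log p_x(y)$ has sensitivity at most $\ve$ for every $y$. If $M(x)\le e^LR$ for all $x$, then $p_x\le e^L$. If $R=M(x_0)$, then $p_{x_0}=1$.
\end{lemma}
\begin{proof}
Take increasing finite partitions that generate the $\sigma$-algebra of $\cY$, and let $C_j(y)$ be the cell of the $j$th partition containing $y$. Discard the countably many $R$-null cells, and put
\[
p_x(y)=\limsup_j\frac{M(x)(C_j(y))}{R(C_j(y))}.
\]
By martingale convergence this is a density of $M(x)$. The inequalities $p_x\le e^\ve p_{x'}$ for $x\sim x'$ hold at every point, because they hold for each ratio. The same applies to the last two claims.

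By connectedness, the set $\cY_+=\{0<p_x<\infty\}$ does not depend on $x$, and it carries every $M(x)$. Conditioning $R$ on $\cY_+$ multiplies all densities by $R(\cY_+)\le1$. This factor is one when $R=M(x_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
\textbf{A Hamming space, when $\ve\ell\le4$.} Let $k=\lceil256/\ve^2\rceil$, so that $\sqrt k\ge4\ell$, and let $\cX=(\{0,1\}^N)^k$. Draw $\theta_i=\min(E_i,\ell)$ with independent standard exponentials $E_i$. Given $\theta$, draw all bits $x_{ji}$ independently with mean $r_i=\frac12+\theta_i/\sqrt k\in[\frac12,\frac34]$. Here $j\le k$ indexes records and $i\le N$ indexes columns. The statistics
\[
u_i(x)=k^{-1/2}\sum_{j}\big(x_{ji}-\tfrac12\big)
\]
are independent, have conditional means $\theta_i$, and have sensitivity $k^{-1/2}\le\ve/16$.

Hoeffding's lemma gives $\E e^{u_i/2}\le e^{1/32}\E e^{\theta_i/2}\le3$, and Markov's inequality gives the first bound in \eqref{eq:tails}. Hoeffding's inequality gives $\PP(u_i\ge\theta_i-1\mid\theta)\ge1-e^{-2}$. Also $\PP(\theta_i\ge\ell/2+1)=e^{-1}N^{-1/2}$. Together these give the second bound.

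To prove \eqref{eq:poincare}, let $\bar g(\theta)=\E[g\mid\theta]$. The product exponential law satisfies $\Var f\le4\E\|\nabla f\|_2^2$ for Lipschitz $f$ \cite{BL}. Hence $\Var\bar g\le4\E\sum_i(\partial_i\bar g)^2$. Differentiating the likelihood gives
\[
\partial_i\bar g=\mathrm{Cov}(g,s_i\mid\theta),\qquad s_i=\frac{u_i-\theta_i}{r_i(1-r_i)}.
\]
Given $\theta$, the $s_i$ are independent and centered, with variance $1/(r_i(1-r_i))\le16/3$. By Bessel's inequality, $\sum_i(\partial_i\bar g)^2\le\frac{16}3\Var(g\mid\theta)$.

Obtain $X'$ from $X$ by redrawing one uniformly chosen record, given $\theta$. The Efron--Stein inequality \cite{BLM} gives $\E\Var(g\mid\theta)\le\frac k2\E(g(X)-g(X'))^2$. Altogether,
\[
\Var_\nu g=\E\Var(g\mid\theta)+\Var\bar g\le\Big(1+\frac{64}3\Big)\frac k2\,\E\big(g(X)-g(X')\big)^2,
\]
and $67k/6\le2^{14}/\ve^2$.

\textbf{A grid, for all $\ve\le1$.} Let $h=\ve/16$ and $n=\lceil\ell/h\rceil$. Take $\cX=\{0,\dots,n\}^N$, with $x\sim x'$ if $\|x-x'\|_\infty=1$. Let the coordinates be independent with law $\nu_1(j)\propto e^{-hj}$, and let $u_i=hx_i$. Then $\nu(u_i\ge t)\le e^{-t}$ and $\nu(u_i\ge\ell/2)\ge e^{-\ell/2-h}-e^{-\ell}$. These imply \eqref{eq:tails}.

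Consider the chain on $\{0,\dots,n\}$ that moves down with probability $1/4$ and up with probability $e^{-h}/4$, when these moves are possible, and otherwise stays. It is lazy and reversible for $\nu_1$. Let $B$ be a nonempty set not containing $0$, with least element $j$. The stationary flow out of $B$ is at least
\[
\nu_1(j)/4\ge(1-e^{-h})\nu_1(B)/4\ge h\,\nu_1(B)/8.
\]
One side of every cut omits $0$, so the conductance is at least $h/8$. By Cheeger's inequality \cite{LP}, the spectral gap is at least half the squared conductance, hence at least $h^2/128$.

Obtain $X'$ from $X$ by moving all coordinates independently for one step. The eigenvalues of a lazy reversible chain lie in $[0,1]$, so this product chain has the same gap. Its Dirichlet form is $\frac12\E(g(X)-g(X'))^2$. Thus \eqref{eq:poincare} holds with $K=64/h^2=2^{14}/\ve^2$.
\end{proof}

\end{document}
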